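\documentclass[leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tb}{\tilde{\beta}}

\begin{document}

\title{\textbf{\Large Optimal estimation of the index of a subordinator\\ from numbers of constant periods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index $\beta\in(0,1)$ of a subdiffusion can be estimated by counting the constant periods of $n$ independent paths up to time $T$. The moment estimator of Kerger and Kobayashi does so consistently in the iterated limit $n\to\infty$, $T\to\infty$, but it is inconsistent at every fixed horizon. This paper gives an estimator based on the same counts whose error has order $1/(\sqrt n\,(1+\log T))$, with exponential tails, for all $n\ge1$ and $T\ge1$. We identify its limit laws and exact asymptotic risks. We also prove that no function of the counts can reduce its mean squared error throughout a given interval by a fraction larger than a constant times $1/(n(1+\log T)^2)$. It is therefore optimal, including the constant, however $n+T$ tends to infinity. For general subordinators with a power law index, it is strongly consistent as $T\to\infty$, uniformly in $n$.
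\end{abstract}

\section{Introduction}\label{section_1}

Trapped particles and thinly traded assets alternate between motion and long spells of rest. A standard model for such behavior runs a diffusion on the clock $(E_t)$ obtained by inverting a $\beta$-stable subordinator. When the clock is discretized with step $\delta$ as in \cite{Magdziarz}, a path has a finite number $K+1$ of constant periods in $[0,T]$. This number is easy to record, since it does not require knowing when each period begins or ends. We ask how well $\beta$ can be recovered from independent copies $K_1,\dots,K_n$ of $K$.

Most estimators of a tail index use the lengths of the periods; see \cite{Hill,MS98}, and \cite{BCF} for recent work on null recurrent chains. Less is known about counts. For such chains, the logarithm of the number of regenerations divided by the logarithm of the horizon is consistent \cite{KT}. Cahoy \cite{Cahoy} and Cahoy and Minkabo \cite{CM} used logarithmic moments of $E_T$, which must then be observed without rounding. The closest work is that of Kerger and Kobayashi \cite{KK}, who defined $\hat\beta_n$ by equating the mean count with $T^{\beta}/(\delta\Gamma(1+\beta))$. Their main result \cite[Theorem 4]{KK} states that $\lim_n\hat\beta_n\le\beta$ and $\lim_T\lim_n\hat\beta_n=\beta$ a.s., and that
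\begin{align}\label{KKbound}
\limsup_{n\to\infty} n\Var(\hat\beta_n)<\frac{2}{\Gamma(1+2\beta)(\log T+\gamma)^2},
\end{align}
where $\gamma$ is Euler's constant and $T$ exceeds about $5.5$. It leaves open whether the counts determine $\beta$ at a fixed horizon, what happens when $n$ and $T$ grow together, and how small the error can be.

We answer these questions with the mean $\tb$ of the normalized likelihood of the counts. Our main result, Theorem \ref{theorem_main}, gives an error bound valid for all $n$ and $T$, an efficient central limit theorem that is uniform in $T$ and $\delta$, the limit law for fixed $n$, and a finite-sample lower bound for every competing estimator. For large $n$ and $T$, the constant $2/\Gamma(1+2\beta)$ in \eqref{KKbound} is replaced by the optimal one, which is at most $(1+2\beta)(1-\beta)^2$. The optimal constant is strictly smaller than the exact constants of the estimators in \cite{KK} and \cite{Cahoy}, by a factor that diverges as $\beta\uparrow1$; see Section \ref{section_4}. The estimator is also robust. Theorem \ref{theorem_general} replaces the iterated limit by convergence uniform in $n$, for a class of subordinators larger than the one discussed informally in \cite[Remark 6]{KK}. Throughout, optimality refers to estimators based on the counts; the lengths carry additional information when they are available.

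The general method is classical. The analysis of Bayes estimators through tests and local likelihood ratios is due to Schwartz \cite{Schwartz}, Le Cam \cite{LeCam}, and Ibragimov and Has'minskii \cite{IH}. Our lower bound follows the idea, used for second order minimax problems in \cite{Levit,Bickel}, of taking a prior that vanishes quadratically at the ends of an interval. A latent variable representation of stable laws was used for Bayesian computation in \cite{Buckle}. The work here lies in obtaining estimates for the rounded Mittag--Leffler law that are uniform in the horizon and the step size, and in controlling the likelihood when the subordinator is not stable.

\section{Inverse subordinators and the law of the count}\label{section_2}

Let $(D_t)_{t\ge0}$ be a nonzero subordinator with $\E[e^{-sD_t}]=e^{-t\psi(s)}$. The function $\psi$ is increasing and concave, with $\psi(0^+)=0$. Put $E_T=\inf\{u>0:D_u>T\}$ and $K=\max\{k\ge0:D_{k\delta}\le T\}$. Then
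\begin{align}\label{sandwich}
E_T-\delta\le \delta K\le E_T,\qquad \{E_T>u\}\subset\{D_u\le T\}\subset\{E_T\ge u\}.
\end{align}
Let $V_T=\psi(1/T)E_T$. Markov's inequality, applied to $e^{-D_u/T}$ and to $1-e^{-D_u/T}$ with $u=x/\psi(1/T)$, gives
\begin{align}\label{universal}
\PP(V_T\ge x)\le e^{1-x}\le 1/x,\qquad \PP(V_T\le x)\le 2x\qquad(x>0).
\end{align}

We write $\PP_b$ and $\E_b$ when $\psi(s)=s^b$ with $b\in(0,1)$. In this case $V_T$ has the Mittag--Leffler law of $M_b=D_1^{-b}$, so \eqref{universal} holds for $M_b$, and
\[
K\overset{\mathcal D}{=}\lfloor\lambda_bM_b\rfloor,\qquad \lambda_b:=T^b/\delta.
\]
The moments and the density of $M_b$ are (see e.g.\ \cite[(1) and (5)]{CM})
\begin{align}\label{series}
\E[M_b^p]=\frac{\Gamma(1+p)}{\Gamma(1+pb)}\quad(p>-1),\qquad
f_b(x)=\frac1\pi\sum_{j\ge1}\frac{(-x)^{j-1}}{(j-1)!}\Gamma(bj)\sin(\pi bj).
\end{align}
By Kanter's representation \cite{Kanter}, we may take
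\[
M_b=W^{1-b}a_b(U),\qquad a_b(u)=\frac{\sin u}{(\sin bu)^b\,(\sin(1-b)u)^{1-b}},
\]
where $W$ is standard exponential and $U$ is independent and uniform on $(0,\pi)$. Concavity of the sine gives $\sin u\le a_b(u)\le b^{-b}(1-b)^{b-1}\le2$. Set $\alpha=\log a_b(u)$ and let dots denote derivatives in $b$. The function $\alpha-\log(\sin u/u)$ extends smoothly to $(b,u)\in(0,1)\times[0,\pi]$. Hence $\dot\alpha$ and $\ddot\alpha$ are bounded when $b$ stays in a compact subset of $(0,1)$.

Let $G_b(x)=\PP(M_b\ge x)$ and $w=(x/a_b(U))^{1/(1-b)}$. Conditioning on $U$ and differentiating, we get
\begin{gather}
G_b(x)=\E[e^{-w}],\qquad xf_b(x)=\frac{\E[we^{-w}]}{1-b},\label{kanter}\\
\dot G_b(x)=-xf_b(x)A_b(x),\qquad A_b(x):=\frac{\E[we^{-w}(\log w-\dot\alpha)]}{\E[we^{-w}]}.\label{Gdot}
\end{gather}
These functions are jointly continuous in $(b,x)$. By \eqref{series} and \eqref{kanter}, $f_b(x)$ is continuous and positive on $(0,1)\times[0,\infty)$. With $a_0\equiv1$, the function $G_b(x)$ is continuous on $[0,1)\times(0,\infty)$. Finally, $-s^{-1}\log\E[e^{-sX}]\to\operatorname{ess\,inf}X$ as $s\to\infty$ for any $X\ge0$, so
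\begin{align}\label{tail}
-\log G_b(x)\sim\Bigl(x\big/\sup_u a_b(u)\Bigr)^{1/(1-b)}\quad\text{as }x\to\infty,\qquad b\in[0,1).
\end{align}

\section{Construction of the Estimator and its Optimality}\label{section_3}

Let $p_b(k)=\PP_b(K=k)$, which is positive for every $k\ge0$. Given the counts, define
\begin{align}\label{estimator}
L(b)=\prod_{i=1}^np_b(K_i),\qquad \Pi(\dd b)=\frac{L(b)\,\dd b}{\int_0^1L(b')\,\dd b'},\qquad \tb=\int_0^1b\,\Pi(\dd b).
\end{align}
Thus $\tb$ is the posterior mean for the uniform prior, and it has no tuning parameter. Write $s_b=\dot p_b/p_b$ for the score and $I(b)=\E_b[s_b(K)^2]$ for the Fisher information of one count, and put
\[
\ell=1+\log T,\qquad r=\frac1{\sqrt n\,\ell}.
\]

Fix an arbitrary $\delta_0>0$ and a compact interval $B\subset(0,1)$ of positive length. Neither enters \eqref{estimator}. Choose $\varepsilon_0>0$ such that the closed $\varepsilon_0$-neighborhood $B'$ of $B$ lies in $(0,1)$. \textit{From now on $T\ge1$ and $0<\delta\le\delta_0$. The positive constants $c$ and $C$ may change from line to line but depend only on $B$ and $\delta_0$.} Note that $\lambda_b\ge1/\delta_0$ for every $b$.

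We first show that rounding cannot hide a change in the shape or the scale of the Mittag--Leffler law.

\begin{proposition}\label{prop_separation}
For all $\beta\in B$, $\lambda\ge1/\delta_0$, $b\in(0,1)$ and $t\in\mathbb R$,
\begin{align}\label{separation}
\sup_{k\ge1}\bigl|G_b(e^{-t}k/\lambda)-G_\beta(k/\lambda)\bigr|\ge c\min\{1,|b-\beta|+|t|\}.
\end{align}
In particular,
\begin{align}\label{separation2}
\sup_{k\ge1}\bigl|\PP_b(K\ge k)-\PP_\beta(K\ge k)\bigr|\ge c\min\{1,\ell|b-\beta|\}.
\end{align}
\end{proposition}

\begin{proof}
Every closed interval of length $\delta_0$ in $(0,\infty)$ contains a grid point $k/\lambda$. By \eqref{Gdot}, $A_\beta(x)\ge\log(x/2)-C$ for $x\ge2$, while $A_\beta(x)$ is bounded on $B\times[1,1+\delta_0]$. We can therefore find grid points $x_1,x_2\in[1,C]$ with $A_\beta(x_2)-A_\beta(x_1)\ge1$. At $(\beta,0)$, the Jacobian matrix of
\[
(b,t)\mapsto\bigl(G_b(e^{-t}x_1),G_b(e^{-t}x_2)\bigr)
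\]
has rows $x_if_\beta(x_i)(-A_\beta(x_i),1)$. Its entries are bounded by $C$ and its determinant is at least $c$. The derivatives are uniformly continuous on compact sets of $(b,t,x)$. Hence \eqref{separation} holds when $|b-\beta|+|t|\le\varepsilon$, for some $\varepsilon=\varepsilon(B,\delta_0)>0$.

It remains to bound the supremum away from zero when $|b-\beta|+|t|\ge\varepsilon$. Suppose that it tends to zero along a sequence $(\beta_j,\lambda_j,b_j,t_j)$ with this property. For each integer $m\ge1$, choose a point $x_{j,m}\in[m,m+\delta_0]$ of the $j$th grid. After passing to a subsequence, $\beta_j\to\beta\in B$, $b_j\to b\in[0,1]$, $t_j\to t\in[-\infty,\infty]$ and $x_{j,m}\to x_m$ for every $m$. Then
\[
G_{b_j}(e^{-t_j}x_{j,m})\to G_\beta(x_m)\in(0,1).
\]
By \eqref{universal}, $t$ is finite. The bound $G_{b_j}(y)\le\exp(-(y/2)^{1/(1-b_j)})$, used with $m$ large, rules out $b=1$. Thus $G_b(e^{-t}x_m)=G_\beta(x_m)$ for all $m$. Letting $m\to\infty$ and using \eqref{tail} gives first $b=\beta$ and then $t=0$, a contradiction.

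To obtain \eqref{separation2}, take $\lambda=\lambda_\beta$ and $t=(b-\beta)\log T$.
\end{proof}

\begin{proposition}\label{prop_score}
Each $p_b(k)$ is twice continuously differentiable in $b$. For $b\in B'$ and $\beta\in B$,
\begin{gather}
\E_b[s_b(K)]=0,\qquad \E_b[s_b(K)^4]\le C\ell^4,\qquad I(\beta)\ge c\ell^2,\label{score}\\
\bigl\|\sqrt{p_b}-\sqrt{p_\beta}-\tfrac12(b-\beta)s_\beta\sqrt{p_\beta}\bigr\|\le C\ell^2(b-\beta)^2,\label{taylor}
\end{gather}
where $\|\cdot\|$ is the norm of square summable sequences.
\end{proposition}

\begin{proof}
Let $Y=\log(\lambda_bM_b)$ and realize $K$ as $\lfloor e^Y\rfloor$. The pair $(U,Y)$ has density
\[
g_b(u,y)=\frac{we^{-w}}{\pi(1-b)},\qquad w=\Bigl(\frac{e^y}{\lambda_ba_b(u)}\Bigr)^{1/(1-b)}.
\]
The derivative of $\log w$ in $b$ is $\kappa=(\log w-\log T-\dot\alpha)/(1-b)$, and $\dot\kappa=(2\kappa-\ddot\alpha)/(1-b)$. Therefore
\begin{align}\label{complete}
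\frac{\dot g_b}{g_b}=\frac1{1-b}+(1-w)\kappa,\qquad
\frac{\ddot g_b}{g_b}=\Bigl(\frac{\dot g_b}{g_b}\Bigr)^2+\frac1{(1-b)^2}-w\kappa^2+(1-w)\dot\kappa.
\end{align}
For fixed $T$ and $\delta$, the functions $g_b,|\dot g_b|,|\ddot g_b|$ with $b\in B'$ are dominated by a multiple of the integrable function $\exp(-\frac12|y-\log(\sin u/u)|)$. We may thus differentiate under the integral sign. This shows that $s_b(K)$ is centered, and that $(\dot p_b/p_b)(K)$ and $(\ddot p_b/p_b)(K)$ are the conditional expectations given $K$ of the two expressions in \eqref{complete}.

Evaluated at $(U,Y)$, the variable $w$ equals $W$. Jensen's inequality now gives $\E_b[s_b(K)^4]\le C\ell^4$ and $\E_b[(\ddot p_b/p_b)(K)^2]\le C\ell^4$. The second derivative of $\sqrt{p_b}$ is $\sqrt{p_b}\,(\ddot p_b/(2p_b)-s_b^2/4)$, so its norm is at most $C\ell^2$. Taylor's formula and Minkowski's inequality yield \eqref{taylor}. Finally,
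\[
\sum_k|p_b(k)-p_\beta(k)|\le2\|\sqrt{p_b}-\sqrt{p_\beta}\|\le\sqrt{I(\beta)}\,|b-\beta|+C\ell^2(b-\beta)^2.
\]
Comparing this with \eqref{separation2} as $b\to\beta$ gives $I(\beta)\ge c\ell^2$.
\end{proof}

The next proposition locates the mass of $\Pi$. Its proof needs no smoothness near $b=0$ or $b=1$, which is why \eqref{estimator} can use the whole parameter range.

\begin{proposition}\label{prop_concentration}
For all $n\ge1$ and $\beta\in B$, we have $\E_\beta\int e^{c|b-\beta|/r}\,\Pi(\dd b)\le C$.
\end{proposition}

\begin{proof}
Fix $x\ge1$. We first construct an event $\Omega_x$, determined by the counts, such that
\begin{align}\label{tests}
\PP_\beta(\Omega_x)\le Ce^{-cx},\qquad \PP_b(\Omega_x^c)\le Ce^{-cx}\quad\text{for all }b\in(0,1)\text{ with }|b-\beta|\ge rx.
\end{align}
Put $u=x/\sqrt n$, so that these $b$ satisfy $\ell|b-\beta|\ge u$. Let $u_0\ge2$ be a constant to be chosen.

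Suppose that $u>u_0$ and put $v=u-1$. Then $|b-\beta|\log T\ge v$. If $v>\log T$, there is no such $b$, and we take $\Omega_x=\emptyset$. Otherwise $1/\lambda_\beta\le\delta_0e^{-\beta v}$. Let $N=[\lambda_\beta e^{-v/2},\lambda_\beta e^{v/2})$. Since $\lambda_b/\lambda_\beta$ is at least $e^v$ or at most $e^{-v}$, \eqref{universal} gives
\[
\PP_\beta(K\notin N)\le3e^{-v/2}+2\delta_0e^{-\beta v},\qquad \PP_b(K\in N)\le2e^{-v/2}+2\delta_0e^{-v}.
\]
Let $\Omega_x$ be the event that at least half of the counts lie outside $N$. Both probabilities in \eqref{tests} are at most $2^n(Ce^{-cv})^{n/2}$. Fix $u_0$ so large that this is at most $e^{-cnu}$, with a smaller $c$. As $nu\ge x$, \eqref{tests} follows.

Suppose next that $u\le u_0$. Let $F_b$ be the distribution function of $K$ under $\PP_b$, and let $\hat F_n$ be the empirical one. By \eqref{separation2}, $\sup|F_b-F_\beta|\ge c_1u$ for a constant $c_1>0$. Take $\Omega_x=\{\sup|\hat F_n-F_\beta|\ge c_1u/2\}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart},
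\begin{align}\label{DKW}
\PP_b(\sup|\hat F_n-F_b|\ge y)\le2e^{-2ny^2},
\end{align}
bounds both probabilities by $2e^{-c_1^2x^2/2}$. This proves \eqref{tests} in all cases.

Now let $Z(z)=L(\beta+rz)/L(\beta)$, with $Z(z)=0$ if $\beta+rz\notin(0,1)$. For $0\le z\le\varepsilon_0$, \eqref{score} gives
\[
\E_\beta|Z(z)-1|\le\int_\beta^{\beta+rz}\sqrt{nI(b)}\,\dd b\le Cz.
\]
By Markov's inequality, $\PP_\beta(\int_0^yZ<y/2)\le Cy$ for $0<y\le\varepsilon_0$. Splitting according to this event and $\Omega_x$, we obtain
\[
\E_\beta\,\Pi\bigl(x\le|b-\beta|/r<x+1\bigr)\le\PP_\beta(\Omega_x)+Cy+\frac2y\int_{x\le|z|<x+1}\E_\beta[Z(z)\mathbf 1_{\Omega_x^c}]\,\dd z.
\]
The integrand is either zero or $\PP_{\beta+rz}(\Omega_x^c)$. With $c$ as in \eqref{tests} and $y=\varepsilon_0e^{-cx/2}$, the right side is at most $Ce^{-cx/2}$. Multiplying by $e^{c(x+1)/4}$ and summing over $x=1,2,\dots$ completes the proof.
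\end{proof}

To describe the limit for fixed $n$, take independent copies $M^{(1)},\dots,M^{(n)}$ of $M_\beta$ and set
\begin{align}\label{pitman}
\Lambda_\infty(z)=\prod_{i=1}^ne^{-z}f_\beta(e^{-z}M^{(i)}),\qquad \Xi_n=\frac{\int_{\mathbb R}z\Lambda_\infty(z)\,\dd z}{\int_{\mathbb R}\Lambda_\infty(z)\,\dd z}.
\end{align}
The integrals converge because $f_\beta$ is bounded and, by \eqref{kanter}, decays at least exponentially. The variable $\Xi_n$ is the error of Pitman's estimator \cite{Pitman} of the location of the sample $(\log M^{(i)})$. For an estimator $\tau=\tau(K_1,\dots,K_n)$, write $R(\tau,\beta)=\E_\beta[(\tau-\beta)^2]$.

\begin{theorem}\label{theorem_main}
The estimator \eqref{estimator} has the following properties for $\beta\in B$, $T\ge1$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item[\emph{(a)}] For all $n\ge1$ and $x>0$,
\[
\PP_\beta\Bigl(|\tb-\beta|\ge\frac{x}{\sqrt n\,(1+\log T)}\Bigr)\le Ce^{-cx}.
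\]
\item[\emph{(b)}] As $n\to\infty$, $\sqrt{nI(\beta)}\,(\tb-\beta)\to\mathcal N(0,1)$ in distribution and with all moments, uniformly in $\beta$, $T$ and $\delta$.
\item[\emph{(c)}] For fixed $n$ and $\beta$, as $T\to\infty$, $(\log T)(\tb-\beta)\to\Xi_n$ in distribution and with all moments, uniformly in $\delta$.
\item[\emph{(d)}] For every $n\ge1$, every interval $S\subset B$ of length $h>0$ and every estimator $\tau$, which may depend on $S$, $T$ and $\delta$, there exists $\beta\in S$ such that
\[
R(\tau,\beta)\ge\Bigl(1-\frac{C}{h^2\,n\,(1+\log T)^2}\Bigr)R(\tb,\beta).
\]
Moreover, $\sup_{\beta\in B}R(\tau,\beta)\ge c/(n(1+\log T)^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Jensen's and Markov's inequalities to Proposition \ref{prop_concentration}. In view of (a) and \eqref{score}, only convergence in distribution has to be proved in (b) and (c).

(b) Let $\beta,T,\delta$ depend on $n$ in an arbitrary way, and put $\sigma=(nI(\beta))^{-1/2}$, so that $cr\le\sigma\le Cr$. The variables $S_i=s_\beta(K_i)/\sqrt{I(\beta)}$ have mean zero, variance one and bounded fourth moments. Hence $\zeta_n=n^{-1/2}\sum_iS_i\to\mathcal N(0,1)$ in distribution. We show that $(\tb-\beta)/\sigma-\zeta_n\to0$ in probability.

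We start with the usual expansion of the likelihood (cf.\ \cite[Theorem 7.2]{vdV}). Fix $z$. By \eqref{taylor},
\[
\chi_i:=\sqrt{p_{\beta+\sigma z}(K_i)/p_\beta(K_i)}-1=\frac{zS_i}{2\sqrt n}+e_i,\qquad \E_\beta[e_i^2]=O(n^{-2}).
\]
Since $\E_\beta[(1+\chi_i)^2]=1$, we have $n\E_\beta[\chi_1]=-\frac n2\E_\beta[\chi_1^2]\to-z^2/8$. It follows that $\sum\chi_i-z\zeta_n/2\to-z^2/8$, $\sum\chi_i^2\to z^2/4$ and $\max|\chi_i|\to0$, all in probability. Expanding $2\sum\log(1+\chi_i)$ gives
\[
Z_n(z):=\frac{L(\beta+\sigma z)}{L(\beta)}=Z_n^0(z)+o_{\PP}(1),\qquad Z_n^0(z):=e^{z\zeta_n-z^2/2}.
\]
The variables $Z_n(z)$ are nonnegative with mean one, and their limit law has mean one, so they are uniformly integrable. Thus $\E_\beta[|Z_n(z)-Z_n^0(z)|;\,|\zeta_n|\le y]\to0$ for each $y$. This expectation is at most $1+e^{y|z|}$. By dominated convergence and the tightness of $\zeta_n$,
\begin{align}\label{L1}
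\int_{-x}^x|Z_n-Z_n^0|\,\dd z\to0\quad\text{in probability, for every }x>0.
\end{align}

For a probability measure $\nu$, let $m(\nu)$ be its mean and $m_x(\nu)$ its mean conditional on $[-x,x]$. Then
\begin{align}\label{truncate}
|m(\nu)-m_x(\nu)|=\Bigl|\int_{|z|>x}(z-m_x(\nu))\,\nu(\dd z)\Bigr|\le\frac2x\int z^2\,\nu(\dd z).
\end{align}
Let $\nu_n$ be the law of $(b-\beta)/\sigma$ under $\Pi$, and let $\nu_n^0=\mathcal N(\zeta_n,1)$. Their densities are proportional to $Z_n$ and $Z_n^0$, so \eqref{L1} gives $m_x(\nu_n)-m_x(\nu_n^0)\to0$ in probability. The expected second moments of both measures are bounded, by Proposition \ref{prop_concentration} and $\E_\beta[\zeta_n^2]=1$. Letting $x\to\infty$ in \eqref{truncate} proves that $m(\nu_n)-\zeta_n\to0$ in probability, as required.

(c) Take any sequence of pairs $(T,\delta)$ with $T\to\infty$. The vector $(K_i/\lambda_\beta)$ converges in distribution to $(M^{(i)})$, and by Skorokhod's theorem we may assume that it converges a.s. For $\theta\in(0,1)$ and $b=\theta+z/\log T\in(0,1)$, we have $\lambda_b=\lambda_\theta e^z$. The mean value theorem gives
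\begin{align}\label{local}
\Lambda(z):=\lambda_\theta^nL(b)=\prod_{i=1}^ne^{-z}f_b(e^{-z}\xi_i)\qquad\text{for some }\xi_i=\xi_i(z)\in\Bigl[\frac{K_i}{\lambda_\theta},\frac{K_i+1}{\lambda_\theta}\Bigr].
\end{align}
Take $\theta=\beta$. By the joint continuity of $f$, a.s.\ $\Lambda\to\Lambda_\infty$ uniformly on compact sets, so the corresponding means conditional on $[-x,x]$ converge. Proposition \ref{prop_concentration} and \eqref{truncate} remove the truncation as in (b).

(d) Let $\varphi(b)$ be the distance from $b$ to the complement of $S$. It is $1$-Lipschitz, and $\omega=12\varphi^2/h^3$ is a probability density. Fix the data $k=(k_1,\dots,k_n)$ and put $d=\tau-\tb$. Then
\[
\int\varphi^2(b)\bigl[(\tau-b)^2-(\tb-b)^2\bigr]\,\Pi(\dd b)
=d^2\!\int\varphi^2\,\dd\Pi-2d\Cov_\Pi(b,\varphi^2)\ge-\frac{\Cov_\Pi(b,\varphi^2)^2}{\int\varphi^2\,\dd\Pi}.
\]
Writing the covariance with two independent draws from $\Pi$ gives
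\begin{align*}
|\Cov_\Pi(b,\varphi^2)|&=\frac12\Bigl|\iint(b-b')\bigl(\varphi(b)-\varphi(b')\bigr)\bigl(\varphi(b)+\varphi(b')\bigr)\,\Pi(\dd b')\Pi(\dd b)\Bigr|\\
&\le\iint(b-b')^2\varphi(b)\,\Pi(\dd b')\Pi(\dd b).
\end{align*}
By the Cauchy--Schwarz inequality, we conclude that
\[
\int\varphi^2(b)(\tau-b)^2\,\Pi(\dd b)\ge\int\varphi^2(b)(\tb-b)^2\,\Pi(\dd b)-\int_S\int(b'-b)^4\,\Pi(\dd b')\Pi(\dd b).
\]
Multiply by $12h^{-3}\int_0^1L$ and sum over $k$. Proposition \ref{prop_concentration} then yields
\begin{align}\label{bayesgap}
\int\omega(\beta)\bigl[R(\tau,\beta)-R(\tb,\beta)\bigr]\,\dd\beta\ge-\frac{12}{h^3}\int_S\E_\beta\int(b'-\beta)^4\,\Pi(\dd b')\,\dd\beta\ge-\frac{Cr^4}{h^2}.
\end{align}
The density $\omega$ is absolutely continuous and vanishes at the ends of $S$, and the score is centered. The van Trees inequality \cite{GillLevit} therefore applies to every estimator $\tau'$ and gives
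\begin{align}\label{vantrees}
\int\omega(\beta)R(\tau',\beta)\,\dd\beta\ge\Bigl(n\int\omega I+\int_S\frac{(\omega')^2}{\omega}\Bigr)^{-1}\ge\frac1{Cr^{-2}+48h^{-2}}.
\end{align}
Taking $S=B$ proves the last assertion of (d). If $h\ge r$, then \eqref{bayesgap} and \eqref{vantrees} with $\tau'=\tb$ give
\[
\int\omega(\beta)R(\tau,\beta)\,\dd\beta\ge\Bigl(1-\frac{Cr^2}{h^2}\Bigr)\int\omega(\beta)R(\tb,\beta)\,\dd\beta,
\]
and the first assertion follows. If $h<r$, it is trivial once $C\ge1$.
\end{proof}

\begin{remark}\label{remark_main}
(a) \textbf{(Consistency and confidence intervals)} By part (a) and the Borel--Cantelli lemma, $\tb\to\beta$ a.s.\ as $n\to\infty$ for every fixed $T\ge1$ and $\delta>0$. The proof of Proposition \ref{prop_score} shows that $\sqrt I$ is $C\ell^2$-Lipschitz on $B'$, so $I(\tb)/I(\beta)\to1$ in probability. Hence the normal confidence intervals with standard error $(nI(\tb))^{-1/2}$ have asymptotically exact coverage, uniformly in $\beta\in B$, $T$ and $\delta\le\delta_0$.

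(b) \textbf{(Optimality)} For fixed $S$, the factor in part (d) tends to $1$ whenever $n+T\to\infty$. Thus no estimator improves on $\tb$ throughout an interval by a fixed factor, whatever the relative growth of $n$ and $T$. The optimal risk is asymptotic to $1/(nI(\beta))$ when $n\to\infty$, and to $\E[\Xi_n^2]/\log^2T$ when $n$ is fixed.

(c) \textbf{(Unknown scale)} If $\psi$ is an unknown multiple of $s^\beta$, then $K$ has the law of $\lfloor\lambda M_\beta\rfloor$ with $\lambda$ unknown. Choose $(b^*,\lambda^*)$ to minimize, up to $n^{-1/2}$, the uniform distance between $\hat F_n$ and the distribution function of $\lfloor\lambda^*M_{b^*}\rfloor$. The triangle inequality, \eqref{separation} and the Dvoretzky--Kiefer--Wolfowitz inequality give $\E[(b^*-\beta)^2]\le C/n$ for all $\beta\in B$ and $\lambda\ge1/\delta_0$. This order is optimal, by part (d) with $T=1$ and $\delta=1/\lambda$. For unrounded observations, the rate $n^{-1/2}$ appears in \cite{CM}.
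\end{remark}

\section{Comparison to the Moment Estimators}\label{section_4}

Let $\eta(b)=\lambda_b/\Gamma(1+b)$ and $T>e^{1-\gamma}$. The estimator of \cite{KK} is $\hat\beta_n=\eta^{-1}(\bar K_n)$, where $\bar K_n$ is the mean count and $\eta^{-1}$ is extended by $0$ and $1$ outside $(1/\delta,T/\delta)$. Cahoy's estimator, in the form recalled in \cite[Remark 3]{KK}, is the sample mean of $(\log E_T+\gamma)/(\log T+\gamma)$. Its variance is $v_{\rm C}(\beta)/(n(\log T+\gamma)^2)$. Here and below,
\[
v_{\rm C}(\beta)=\Var(\log M_\beta)=\frac{\pi^2}{6}(1-\beta^2),\qquad
v_{\rm KK}(\beta)=\frac{\Var(M_\beta)}{(\E M_\beta)^2}=\frac{2\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}-1.
\]
Let $\phi(x)=-1-xf_\beta'(x)/f_\beta(x)$, and let $J(\beta)=\E[\phi(M_\beta)^2]$ be the Fisher information for the scale of $M_\beta$. By Theorem \ref{theorem_main}(b) and part (a) below,
\[
R(\tb,\beta)\sim\frac{1}{J(\beta)\,n\log^2T}\qquad\text{as }n,T\to\infty\text{ in any manner.}
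\]

\begin{proposition}\label{prop_comparison}
Fix $\beta\in(0,1)$.
\begin{enumerate}
\item[\emph{(a)}] As $T\to\infty$, $I(\beta)/\log^2T\to J(\beta)$ uniformly in $\delta\le\delta_0$.
\item[\emph{(b)}] $(1-\beta)^2\le1/J(\beta)\le(1+2\beta)(1-\beta)^2$, and $1/J(\beta)<\min\{v_{\rm KK}(\beta),v_{\rm C}(\beta)\}$.
\item[\emph{(c)}] For fixed $\delta$ and $T>e^{1-\gamma}$, $\lim_n\hat\beta_n<\beta$ a.s. Moreover, $(\log^2T)\lim_nn\Var(\hat\beta_n)\to v_{\rm KK}(\beta)$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $M=M_\beta$. Differentiating \eqref{kanter} in $x$ shows that $\phi(M)=\E[W-1\mid M]/(1-\beta)$.

(a) By \eqref{complete}, $s_\beta(K)/\log T$ differs from $\E[\phi(M)\mid\lfloor\lambda_\beta M\rfloor]$ by $O(1/\log T)$ in $L^2$. As $\lambda_\beta\to\infty$, this conditional expectation tends to $\phi(M)$ in $L^2$. Indeed, this is clear for a bounded uniformly continuous function in place of $\phi$, such functions are dense, and conditional expectation is a contraction.

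(b) Jensen's inequality gives $J\le(1-\beta)^{-2}$. From $M=W^{1-\beta}a_\beta(U)$ we get
\begin{align}\label{stein}
\E[\phi(M)M^p]=p\,\E[M^p]\quad(p\ge0),\qquad \E[\phi(M)\log M]=1.
\end{align}
By the Cauchy--Schwarz inequality, $1/J\le v_{\rm C}$ and $1/J\le\Var(M^p)/(p\,\E[M^p])^2$ for $p>0$. The choice $p=1$ gives $v_{\rm KK}$. Next take $p=1/(1-\beta)$, the power used by Li and Zhang \cite{LiZhang} to estimate a stable scale parameter with the same variance constant. By \eqref{series}, $\E[M^p]=p$ and $\E[M^{2p}]=2p(2p-1)$, which gives the bound $(1+2\beta)(1-\beta)^2$.

If $1/J$ were equal to $v_{\rm KK}$ or $v_{\rm C}$, then $\phi(M)$ would be affine in $M$ or in $\log M$. By \eqref{stein}, $\E[M^{p+1}]/\E[M^p]$ or $\frac{\dd}{\dd p}\log\E[M^p]$ would then grow linearly in $p$. But by \eqref{series} these quantities are $O(p^{1-\beta})$ and $O(\log p)$.

(c) Since $\lambda_\beta M$ is a.s.\ not an integer, $\mu:=\E_\beta[K]<\eta(\beta)$. Thus $\hat\beta_n\to b_*:=\eta^{-1}(\mu)<\beta$ a.s. Let $\Psi$ be the digamma function. The derivative $\eta'(b)=\eta(b)(\log T-\Psi(1+b))$ is positive on $[0,1]$, so the extended function $\eta^{-1}$ is Lipschitz. Hence $n(\hat\beta_n-b_*)^2$ is uniformly integrable. When $\delta\mu>1$, the delta method gives
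\begin{align}\label{exactKK}
\lim_{n\to\infty}n\Var(\hat\beta_n)=\frac{\Var(K)}{\mu^2\,(\log T-\Psi(1+b_*))^2}.
\end{align}
As $T\to\infty$, we have $\delta\mu\to\infty$ and $\Var(K)/\mu^2\to v_{\rm KK}(\beta)$, while $\Psi(1+b_*)$ stays bounded.
\end{proof}

As $\beta\uparrow1$, $v_{\rm KK}(\beta)\sim1-\beta$ and $v_{\rm C}(\beta)\sim\pi^2(1-\beta)/3$, whereas $1/J(\beta)\le3(1-\beta)^2$. The efficiency of both moment estimators therefore tends to zero. Table \ref{table_constants} evaluates the closed formulas above.

\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\beta$ & bound \eqref{KKbound} & $v_{\rm KK}(\beta)$ & $v_{\rm C}(\beta)$ & $\tb$ (upper bound)\\ \hline
0.3 & 2.238 & 0.803 & 1.497 & 0.784\\
0.5 & 2.000 & 0.571 & 1.234 & 0.500\\
0.7 & 1.610 & 0.329 & 0.839 & 0.216\\
0.9 & 1.193 & 0.103 & 0.313 & 0.028\\
0.99 & 1.019 & 0.0100 & 0.0327 & 0.0003\\ \hline
\end{tabular}
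\caption{Asymptotic variances, multiplied by $n\log^2T$.}\label{table_constants}
\end{table}

\begin{remark}
\textbf{(Range of validity of \eqref{KKbound})} Proposition \ref{prop_comparison}(c) confirms \eqref{KKbound} for fixed $\delta$ and large $T$. It does not hold for all $\delta>0$, as is asserted in \cite{KK}. The proof there evaluates $\eta'(0^+)$ as $T^\beta(\log T+\gamma)/\delta$ instead of $(\log T+\gamma)/\delta$. For a counterexample, take $T$ with $T^\beta>6$. Then $\delta\mu$ is continuous in $\delta$, exceeds $1$ at $\delta=4$, and tends to $0$ as $\delta\to\infty$. Let $\delta$ increase from $4$ to the first point where $\delta\mu=1$. Then $b_*\to0$, and eventually $\Var(K)/\mu^2\ge1/\mu-1>3$. Since $2/\Gamma(1+2\beta)<2.26$, \eqref{exactKK} then contradicts \eqref{KKbound}. No result of this paper relies on \eqref{KKbound}.
\end{remark}

\section{Application: Subordinators with a Power Law Index}\label{section_5}

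An estimator derived from a likelihood may fail when the model is only approximately true. In this section the counts come from independent copies of a general subordinator, while $\tb$ is still computed from the stable likelihood by \eqref{estimator}. We assume only that
\begin{align}\label{index}
\beta_T:=-\frac{\log\psi(1/T)}{\log T}\to\beta\in(0,1)\qquad\text{as }T\to\infty.
\end{align}
This holds whenever $\psi$ is regularly varying at $0$ with index $\beta$. We need pointwise bounds for the Mittag--Leffler density. Put $q=1/(1-\max B')$.

\begin{proposition}\label{prop_density}
For all $b\in(0,1)$,
\[
f_b(x)\le8(1-b)\quad(0\le x\le1/2),\qquad f_b(x)\le\frac{14\,e^{-x/4}}{1-b}\quad(x\ge0).
\]
For $b\in B'$ and $x\ge0$, we have $f_b(x)\ge c\,e^{-Cx^q}$.
\end{proposition}

\begin{proof}
Convexity of $\Gamma$ gives $\Gamma(bj)=\Gamma(1+bj)/(bj)\le(j-1)!/b$. Also $|\sin\pi bj|\le j\sin\pi b\le2\pi jb(1-b)$. Hence \eqref{series} yields $f_b(x)\le2(1-b)/(1-x)^2$ for $x<1$, which proves the first bound.

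The first bound and \eqref{kanter} give $f_b(x)\le8/(1-b)$ on $[0,2]$. For $x\ge2$ we have $w\ge x/2$ in \eqref{kanter}, so $we^{-w}\le e^{-w/2}\le e^{-x/4}$. The second bound follows.

The lower bound holds on $[0,1]$ by continuity and positivity. For $x\ge1$, restrict the expectation in \eqref{kanter} to $U\in[\pi/6,5\pi/6]$, where $2^{-q}\le w\le(2x)^q$.
\end{proof}

\begin{theorem}\label{theorem_general}
Assume \eqref{index}.
\begin{enumerate}
\item[\emph{(a)}] For every $\varepsilon>0$, almost surely,
\[
\sup_{n\ge1}\ \sup_{0<\delta\le\delta_0}|\tb-\beta_T|=o\bigl((\log T)^{\varepsilon-1}\bigr)\qquad\text{as }T\to\infty.
\]
In particular, $\tb\to\beta$ a.s.\ as $T\to\infty$, uniformly in $n$ and $\delta\le\delta_0$.
\item[\emph{(b)}] If $\psi$ is regularly varying at $0$ with index $\beta$, then for fixed $n$, $(\log T)(\tb-\beta_T)\to\Xi_n$ in distribution and with all moments, uniformly in $\delta\le\delta_0$.
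\end{enumerate}
\end{theorem}

\begin{proof}
Choose $B$ with $\beta$ in its interior, and let $T\ge e$ be so large that $\theta:=\beta_T\in B$. Let $V^{(i)}$ be the value of $V_T$ for the $i$th path, let $\bar V$ be the mean of $V^{(1)},\dots,V^{(n)}$, and set
\[
H=H_n(T)=\frac1n\sum_{i=1}^n\Bigl(1+(V^{(i)})^q+\log_+\frac1{V^{(i)}}\Bigr).
\]
Then $\bar V\le H$ and, by convexity, $1+\log_+(1/\bar V)\le H$. Let $\nu$ be the law of $z=(b-\theta)\log T$ under $\Pi$. We first prove the pathwise inequality
\begin{align}\label{pathwise}
\int|z|^p\,\nu(\dd z)\le C_pH^p\qquad(p\ge1),
\end{align}
where $C_p$ depends only on $p$, $B$ and $\delta_0$. The density of $\nu$ is proportional to the function $\Lambda$ in \eqref{local}, extended by zero. Since $\lambda_\theta=1/(\delta\psi(1/T))$, \eqref{sandwich} shows that $|\xi_i-V^{(i)}|\le\delta_0T^{-\theta}\le\delta_0$. We apply Proposition \ref{prop_density} in three ranges of $z$.

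If $|z|\le\varepsilon_0$, the lower bound gives $\Lambda(z)\ge e^{-C_1nH}$ for a constant $C_1$.

If $z\ge\log(4(\bar V+\delta_0))$, then $e^{-z}\xi_i\le1/2$ for at least half of the indices, by Markov's inequality. Use the first upper bound for these indices and the second for the others. The total power of $1-b$ is nonnegative, so $\Lambda(z)\le(14e^{-z})^n$.

If $z<0$, then $1-b\ge1-\theta\ge c$. When $\bar V\ge2\delta_0T^{-\theta}$, the mean of the $\xi_i$ is at least $\bar V/2$, and the second upper bound gives
\[
\Lambda(z)\le\bigl(C\exp(|z|-\bar Ve^{|z|}/8)\bigr)^n\le(Ce^{-|z|})^n\qquad\text{for }|z|\ge\max\{11,\,2\log_+(1/\bar V)\}.
\]
When $\bar V<2\delta_0T^{-\theta}$, we have $\log T\le CH$, and $\Lambda(z)=0$ for $|z|\ge\log T$.

Consequently, if the constant $C_2$ is large enough, then for $|z|\ge C_2H$,
\[
\frac{\Lambda(z)}{\int\Lambda}\le\frac1{2\varepsilon_0}\bigl(Ce^{C_1H-|z|}\bigr)^n\le\frac{e^{-|z|/2}}{2\varepsilon_0}.
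\]
This proves \eqref{pathwise}.

(a) By \eqref{pathwise}, $|\tb-\beta_T|\le CH_n(T)/\log T$, and the right side does not involve $\delta$. Put $H^*(T)=\sup_nH_n(T)$. Sample means form a reversed martingale, so Doob's inequality and \eqref{universal} give $\sup_T\E[H^*(T)^p]<\infty$ for every $p>1$. By the Borel--Cantelli lemma, $H^*(e^j)=o(j^\varepsilon)$ a.s. For $T\in[e^j,e^{j+1}]$, the monotonicity of $E_T$ and $\psi$ and the concavity of $\psi$ give $V_{e^j}/e\le V_T\le eV_{e^{j+1}}$. Hence $H^*(T)\le C(H^*(e^j)+H^*(e^{j+1}))$, and (a) follows.

(b) For $x,s>0$,
\[
\E\bigl[e^{-sD_{x/\psi(1/T)}/T}\bigr]=e^{-x\psi(s/T)/\psi(1/T)}\to e^{-xs^\beta}.
\]
Together with \eqref{sandwich}, this gives the classical limit $V_T\to M_\beta$ in distribution. Thus $(K_i/\lambda_\theta)\to(M^{(i)})$ in distribution. As $\theta\to\beta$, the proof of Theorem \ref{theorem_main}(c) applies with $\theta=\beta_T$ in \eqref{local}. The moment bounds needed there are supplied by \eqref{pathwise} and \eqref{universal} in place of Proposition \ref{prop_concentration}.
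\end{proof}

\begin{remark}
\textbf{(Robustness)} If $\psi(s)\sim s^\beta$ as $s\downarrow0$, which is the setting of \cite[Remark 6]{KK}, then $(\beta_T-\beta)\log T\to0$. For fixed $n$, the estimator then has the same limit law and asymptotic risk as in the stable model, where it is optimal by Theorem \ref{theorem_main}(d). For a subordinator that is not stable, we make no claim of consistency at a fixed horizon.
\end{remark}

\end{document}
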